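# Cooperation Thresholds and Coalition Sizes in Q-learning with Any Number of Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two memoryless Q-learners with Boltzmann exploration are known to cooperate in some prisoner's dilemmas and to defect in others. This paper treats any number of agents. For dilemmas without decreasing returns to cooperation, including all linear public goods games, an explicit threshold separates full cooperation from full defection at every learning rate. For arbitrary symmetric dilemmas and every learning rate of at least 1/3, the limiting number of cooperators maximizes an explicit function, and it can lie strictly between none and all. The Q values are not discretized, and the results also hold when the temperature decreases slowly during play.**

## I. Introduction

Agents that use Q-learning [1] against each other need not reach a Nash equilibrium. Waltman and Kaymak [2] proved this for two memoryless agents in a prisoner's dilemma with payoffs $u<v<w<z$. With learning rate 1 and vanishing Boltzmann exploration, the agents cooperate if $w-v>2(v-u)$ and defect if the inequality is reversed. Dolgopolov [4] extended the two-agent characterization to arbitrary learning rates and asymmetric learners, with Q values on a finite grid. That is the closest earlier result we know of.

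We study the dilemma with $n\ge2$ agents shown in Table I. Its payoffs satisfy

$$w_1<\dots<w_n,\qquad z_0\le\dots\le z_{n-1},\tag{1}$$

$$w_{k+1}<z_k\quad(0\le k<n),\qquad z_0<w_n.\tag{2}$$

Defection is therefore dominant, although everyone prefers full cooperation to full defection. We write $u=w_1$, $v=z_0$, $w=w_n$, and $z=z_{n-1}$, so that $u<v<w<z$.

TABLE I. Payoff to an Agent When $k$ Agents in Total Cooperate

| Own action | *cooperate* | *defect* |
|---|---|---|
| Payoff | $w_k$ | $z_k$ |

We prove two theorems. Theorem 1 gives the threshold for cooperation for every $n$ and every learning rate, provided that $w_k$ does not rise above the straight line from $w_1$ to $w_n$. Theorem 2 removes this proviso for learning rates of at least $1/3$. The number of cooperators then maximizes $w_k-k(v-u)$, where $w_0=v$. To our knowledge both results are new for every $n\ge3$, even at learning rate 1. For $n=2$, credit for the dependence on the learning rate belongs to [4].

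Larger groups raise two difficulties. A coalition can survive the departure of a member, and former members can rejoin it, so a single defection need not end cooperation. Also, a coalition might form more easily through a succession of subgroups than all at once. Lemmas 2 and 5 deal with these two points.

Several other papers are related. Waltman and Kaymak [3] analyze a duopoly with two output levels and simulate larger Cournot markets. Xu and Zhao [5] prove that $\epsilon$-greedy learners on a grid select the Nash equilibrium in a class of two-player games, and they explicitly exclude Boltzmann exploration. A continuous-time approximation is studied in [6], and two agents with memory are studied in [7].

We borrow three ideas. The route to cooperation in Lemma 7, repeated simultaneous exploration, extends the two-agent route of [2], [4]. Crediting a path for the stability of its intermediate states goes back to Ellison [8]. Lemma 1 is a quantitative form of a standard argument for distance-diminishing learning models [9].

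Section II specifies the algorithm and Section III contains the theorems and proofs. Section IV gives examples, and Section V discusses what remains open.

## II. Q-learning

Agent $i$ keeps an estimate $c_i$ of the value of cooperating and an estimate $d_i$ of the value of defecting. After receiving payoff $r$, it updates only the estimate $Q$ of the action it played:

$$Q\leftarrow(1-\alpha)Q+\alpha r.\tag{3}$$

The agents choose independently by the Boltzmann strategy with temperature $T$. An action with estimate $Q$, whose alternative has estimate $Q'$, is played with probability $1/(1+e^{(Q'-Q)/T})$. Writing $a^+=\max(a,0)$, we have

$$\tfrac12e^{-(Q'-Q)^+/T}\le\frac1{1+e^{(Q'-Q)/T}}\le e^{-(Q'-Q)^+/T}.\tag{4}$$

We use these bounds throughout. An action is *greedy* if $Q\ge Q'$. The number of cooperators in period $t=0,1,\dots$ is denoted by $K_t$.

## III. Theoretical Analysis of Cooperation in Groups

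**Assumption 1:** The agents have no memory of past play and learn as in Section II.

**Assumption 2:** They share a fixed learning rate $\alpha\in(0,1]$. Their initial estimates are arbitrary real numbers.

**Assumption 3:** Their common temperature vanishes in one of two ways.

(a) It is constant during play, and we let $t\to\infty$ and then $T\to0$.

(b) It equals $T_t=(\log(t+3))^{-\beta}$ in period $t$, where $0<\beta<1/2$, and we let $t\to\infty$.

The setting of [2] is $n=2$, $\alpha=1$, and case (a).

**Definition 1:** The number of cooperators *converges to* a set $\mathcal K$ if $\Pr(K_t\in\mathcal K)$ tends to 1 in both cases of Assumption 3.

For $W>v$ define, with $0^0=1$,

$$F(W)=\sum_{j\ge0}\bigl(v-W+(1-\alpha)^j(W-u)\bigr)^+.\tag{5}$$

This finite sum is the total shortfall below $v$ of an estimate that starts at $u$ and is repeatedly updated with payoff $W$. It is at least $v-u$, with equality when $\alpha(W-u)\ge v-u$.

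**Theorem 1:** Let Assumptions 1–3 hold, and suppose that

$$w_k-u\le\frac{k-1}{n-1}(w-u)\qquad(1\le k\le n).\tag{6}$$

The number of cooperators converges to $n$ if

$$w-v>(v-u)+(n-1)F(w),\tag{7}$$

and it converges to $0$ if the opposite strict inequality holds.

Condition (6) holds whenever $w_k$ is linear or convex in $k$, and it always holds for $n=2$. For $\alpha=1$, (7) reads $w-v>n(v-u)$.

The proof rests on eight lemmas, none of which uses (6). Put $r_0=v$ and $r_k=\max(w_k,v)$ for $k\ge1$. Introduce an auxiliary average $R_t$, started in $[v,w]$, by

$$R_{t+1}=(1-\alpha)R_t+\alpha r_{K_t}.\tag{8}$$

By (1) and (2), in every period

$$\text{any cooperator's payoff}\ \le\ r_{K_t}\ \le\ \text{any defector's payoff}.\tag{9}$$

Let $X_t=(c,d,R)$ be the state at the start of period $t$. For constant $T$ this is a Feller chain that preserves the compact set $\mathcal X=[u,w]^n\times[v,z]^n\times[v,w]$. It therefore has a stationary distribution $\pi$ on $\mathcal X$.

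**Lemma 1:** If $\Pr_\pi(K_0\in\mathcal K)\to1$ as $T\to0$, then the number of cooperators converges to $\mathcal K$.

*Proof:* Take an interval $I$, of length $D$, containing all payoffs and initial estimates, and give $I^{2n+1}$ the $\ell^1$ norm. On this cube each action has probability at least $q=\frac12e^{-D/T}$. Let $P$ be the transition operator and let $\psi(x)=\Pr_x(K_0\in\mathcal K)$.

The law of the action profile is $1/T$-Lipschitz in the state, in total variation. Each coordinate is updated with probability at least $q$, and an update contracts differences in that coordinate by the factor $1-\alpha$. Hence
$$\operatorname{Lip}(P\chi)\le(1-\alpha q)\operatorname{Lip}(\chi)+1/T$$
for $[0,1]$-valued $\chi$. It follows that $\operatorname{Lip}(P^t\psi)\le1/(\alpha qT)$ for all $t$.

A run of $m$ periods of full defection followed by $m$ of full cooperation has probability at least $q^{2nm}$. It maps the cube into a set on which every $P^t\psi$ oscillates by at most $\xi_m=(2n+1)D(1-\alpha)^m/(\alpha qT)$. Thus
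$$\operatorname{osc}(P^{t+2m}\psi)\le(1-q^{2nm})\operatorname{osc}(P^t\psi)+q^{2nm}\xi_m,$$
and consequently
$$\sup_x\Bigl|P^t\psi(x)-\int\psi\,d\pi\Bigr|\le(1-q^{2nm})^{\lfloor t/(2m)\rfloor}+\xi_m.$$
Letting $t\to\infty$ and then $m\to\infty$ settles case (a).

Taking $m$ of order $1/T$ gives a constant $C$ such that, for small $T$, the error is at most $T$ once $t\ge e^{C/T^2}$. In case (b) let $s=\lceil e^{C/T_t^2}\rceil=t^{o(1)}$. In periods $t-s,\dots,t$ the inverse temperature is within $O(s/t)$ of $1/T_t$. Replacing it by $1/T_t$ changes the law of play in those periods by $O(s^2/t)\to0$ in total variation. This settles case (b). ■

From now on $T$ is constant during play and states lie in $\mathcal X$. Let $m(\delta)$ be the least positive integer $m$ with $(1-\alpha)^m(z-u)\le\delta$.

We measure time with an *alarm* that has no effect on the agents. Given the current state $x$, it sounds independently of everything else with probability

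$$\kappa(x)=\tfrac12e^{-(R-v+h)/T},\qquad\text{where } h=\bigl(v-\max_ic_i\bigr)^+.\tag{10}$$

Let $\zeta$ be the first period in which it sounds.

Consider a *sequence* of temperatures tending to 0, each with its own initial distribution. An event, given for each temperature, is *negligible* if $\limsup T\log\Pr<0$. Finite unions of negligible events are negligible.

If a non-negligible event is determined at a stopping time, we may *restart* there. This means passing to a subsequence on which $T\log\Pr\to0$, conditioning on the event, and taking the stopping time as time 0. Negligible events remain negligible after a restart. An event that is non-negligible after a restart was non-negligible before it.

**Lemma 2:** For every sequence and every $m$, it is not negligible that all agents defect in $m$ consecutive periods before $\zeta$.

*Proof:* Declare some agents *pinned*, each with an assigned action, and call the others *free*. This does not change the dynamics. Let $\rho$ be the first period in which the alarm sounds or a pinned agent departs from its assigned action.

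For pinned $j$, let $y_j$ be its estimate of the assigned action and $o_j$ its other estimate. A state is *$\delta$-good* if every pinned $j$ has $o_j\le y_j+\delta$ and also $o_j\le d_i+\delta$ for all free $i$. The pinning is *admissible* if, for each $\delta>0$, it is negligible that $X_t$ fails to be $\delta$-good for some $t\le\rho$. Restarts at times not exceeding $\rho$ preserve admissibility.

We prove the following claim by induction on the number of free agents. *Under an admissible pinning, for every $m$, it is not negligible that all free agents defect in $m$ consecutive periods before $\rho$.* The lemma is the case in which nobody is pinned.

*Step 1: $\{\rho\ge m\}$ is not negligible.* In a $\delta$-good state, the probability that all pinned agents comply and the alarm is silent is at least $2^{-n-1}e^{-n\delta/T}$. Since $\delta$ is arbitrary, $\{\rho\ge1\}$ is not negligible. Restart and repeat. This also proves the claim when no agent is free.

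*Step 2: For each free $i$, the event $E$ that $i$ defects before $\rho$ is not negligible.* Suppose otherwise, and fix $\delta>0$. By Step 1 we may restart on the event that $\rho\ge m(\delta)$ and $i$ cooperates in the first $m(\delta)$ periods. By (9), we then have
$$c_i\le R+\delta,\qquad c_i\le y_j+\delta\quad\text{for all pinned }j.$$
These inequalities persist up to and including the time $\theta$, defined as the earlier of $\rho$ and the first period in which $i$ defects. This time is finite almost surely.

Consider a $\delta$-good state satisfying these inequalities, and put $p=e^{-(c_i-d_i)^+/T}$. We have $y_j-o_j\ge c_i-d_i-2\delta$ and $R-v\ge(c_i-d_i)^+-\delta$. So the current period is $\theta$ with probability at most $(n+1)e^{2\delta/T}p$. With probability at least $2^{-n-1}e^{-n\delta/T}p$, agent $i$ defects while the pinned agents comply and the alarm is silent. Summing over periods gives
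$$\Pr(\theta<\rho)\ge\frac{e^{-(n+2)\delta/T}}{2^{n+1}(n+1)}\Pr(X_\theta\text{ is $\delta$-good}).$$
The last probability tends to 1 by admissibility. In the original sequence, therefore, $\limsup T\log\Pr(E)\ge-(n+2)\delta$ for every $\delta$. This is a contradiction.

*Step 3: Raising the estimates for defection.* Let $k$ agents be pinned to cooperation, and fix $b$ with $w_{k+1}<b<z_k$. Every defection before $\rho$ pays at least $z_k$. After finitely many applications of Step 2, each followed by a restart, we may assume that $d_i\ge b$ for every free $i$ at all times $t\le\rho$.

*Step 4: Pinning one more agent.* Let $M$ be the infimum of all estimates of free agents over the times $t\le\rho$, and put
$$\sigma=\inf\{s:\{M<s\}\text{ is not negligible}\}\in[u,z].$$
For each $\delta>0$, the event $\{M<\sigma-\delta\}$ is negligible and $\{M<\sigma+\delta\}$ is not. Choose a subsequence $T_\nu$ with $T_\nu\log\Pr(M<\sigma+1/\nu)\ge-1/\nu$.

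There are finitely many estimates. So for one fixed estimate of one fixed free agent $j$, it is not negligible that this estimate is below $\sigma+1/\nu$ at some time $t\le\rho$. Restart at the first such time, and pin $j$ to its *other* action. Let $\rho'\le\rho$ be the time defined by the enlarged pinning.

Up to time $\rho'$, the estimate $o_j$ is constant and below $\sigma+1/\nu$. Outside a negligible event, $y_j$ and all free $d_i$ stay at least $\sigma-\delta/2$. Hence the enlarged pinning is admissible. By induction, for every $m$ it is not negligible that the remaining free agents defect in $m$ consecutive periods before $\rho'$.

If $j$ is pinned to defection, the claim follows. If $j$ were pinned to cooperation, exactly $k+1$ agents would cooperate in these periods. At their end we would have
$$y_j\le w_{k+1}+(1-\alpha)^m(z-u),\qquad o_j\ge b.$$
For large $m$ this contradicts admissibility with $\delta=(b-w_{k+1})/2$. ■

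Fix a small $\eta>0$. Let $B$ be the set of states with $c_i\le u+\eta$ for all $i$, and let $\tau=\min\{t\ge0:X_t\in B\}$. If each agent in turn cooperates alone for $m(\eta)$ periods, the chain enters $B$. For fixed $T$, therefore, $\tau$ has geometric tails uniformly in the initial state.

**Lemma 3:** For every $\varepsilon>0$ and all small $T$,

$$\sup_x\mathrm E_x\sum_{t<\tau}\kappa(X_t)\le e^{\varepsilon/T}.\tag{11}$$

*Proof:* We first show that $\{\tau\le\zeta\}$ is not negligible for any sequence. Fix $\delta>0$. Call a state *calm* if $d_i\le v+\delta$ and $c_i\le v+3\delta$ for all $i$.

By Lemma 2 with $m=m(\delta)+1$, it is not negligible that before $\zeta$ everyone defects in a state where $R$ and all $d_i$ are at most $v+\delta$. If such a state is not calm, then $\kappa\ge\frac12e^{-\delta/T}$ there, while full defection has probability at most $e^{-2\delta/T}$. Since $\mathrm E\sum_{t\le\zeta}\kappa(X_t)=1$, the non-calm states contribute probability at most $2e^{-\delta/T}$. So reaching a calm state before $\zeta$ is not negligible.

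In a calm state choose $j$ with the largest $c_j$, and wait until someone cooperates or the alarm sounds. Meanwhile the state stays calm and $c$ is constant. In each period the wait ends with probability at most $(n+1)e^{-h/T}$. With probability at least $2^{-n-1}e^{-(h+3n\delta)/T}$, it ends with $j$ cooperating alone and no alarm. After that, $m(\delta)$ silent periods of full defection restore calm, and each has probability at least $2^{-n-1}e^{-3n\delta/T}$.

Up to a factor independent of $T$, this whole round has probability at least $e^{-3n\delta(m(\delta)+1)/T}$. It multiplies $c_j-u$ by $1-\alpha$, so at most $n\,m(\eta)$ rounds lead to $B$. As $\delta\,m(\delta)\to0$ when $\delta\to0$, the event $\{\tau\le\zeta\}$ is not negligible.

It follows that $\inf_x\Pr_x(\tau\le\zeta)\ge e^{-\varepsilon/T}$ for small $T$, since counterexamples would form a sequence in which this event is negligible. By the strong Markov property, the expected number of alarms before $\tau$ is at most $e^{\varepsilon/T}$. This is (11). ■

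Call agent $i$ *reluctant* if $c_i<v-\eta$. Define

$$\omega=2\kappa+\sum_{i\text{ reluctant}}\omega_i,\qquad\text{where }\omega_i=e^{-(d_i-v+h)/T}.\tag{12}$$

**Lemma 4:** For small $T$, the quantity $\Gamma=\sup_x\mathrm E_x\sum_{t<\tau}\omega(X_t)$ is at most $e^{\eta/(2T)}$.

*Proof:* Let $\delta=\eta/5$ and $m=m(\delta)$, and fix $i$. Consider the periods $t<\tau$ in which $i$ is reluctant. Call such a period *settled* if $t\ge m$ and $i$ defected in the preceding $m$ periods. Let $U$ count those that are unsettled, and let $N$ count those, settled or not, in which $i$ cooperates.

Cut time into blocks, each ending when $i$ cooperates. The estimate $c_i$ is constant in a block, and only the first $m$ periods of a block can be unsettled. Hence $U\le m(N+1)$.

In a settled period (9) gives $d_i\ge R-\delta$, so $\omega_i\le2e^{\delta/T}\kappa$. By Lemma 3, the expected sum of $\omega_i$ over settled periods is at most $2e^{2\delta/T}$. A reluctant agent cooperates with probability at most $\min(\omega_i,e^{-\eta/T})$, because $v-c_i\ge\max(h,\eta)$. Thus
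$$\mathrm EN\le2e^{2\delta/T}+me^{-\eta/T}(\mathrm EN+1).$$
Since $\mathrm EN\le\mathrm E\tau<\infty$, we get $\mathrm EN\le4e^{2\delta/T}+1$ for small $T$. Unsettled periods contribute at most $\mathrm EU$ to the expected sum of $\omega_i$. Summing over $i$ and adding the term $2\kappa$ bounds $\Gamma$ by a constant times $e^{2\delta/T}$. ■

Next we construct a function that measures progress toward a coalition. Fix a number $W$ such that

$$W\ge w,\qquad W-w_k\ge\frac{W-u}{k}\quad(1\le k<n).\tag{13}$$

Below, constants in $O(\eta)$ depend only on the game, $\alpha$, and $W$. How small $T$ must be may depend on $\eta$. For real $a$ put
$$\varphi(a)=(1-\alpha)a+\alpha W,\qquad g(a)=(v-\eta-a)^+,\qquad f(a)=\sum_{j\ge0}g(\varphi^j(a)).$$
The function $f$ is convex, nonincreasing, and $1/\alpha$-Lipschitz, and it vanishes on $[v-\eta,\infty)$. Moreover $f=g+f\circ\varphi$ and $f(u)=F(W)-O(\eta)$. Define

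$$G(x)=\min_j\sum_{i\ne j}\bigl(f(u)-f(c_i)\bigr).\tag{14}$$

The minimum is attained by any $j$ with the largest $c_j$. The function $G$ is nonnegative and nondecreasing in each $c_i$.

**Lemma 5:** For every state $x$,
$$\mathrm E_x\bigl[e^{G(X_1)/T};\,G(X_1)>G(x)\bigr]\le2^ne^{-\eta/T}\omega(x)e^{G(x)/T}.$$

*Proof:* Let a nonempty set $S$ of $k$ agents cooperate, leading to the state $x'$. Put $\Delta=G(x')-G(x)$, and let $c_j$ be the largest of the $c_i$. We claim that

$$\Delta\le\sum_{i\in S}g(c_i)-g(c_j).\tag{15}$$

Suppose that $j\in S$. For $i\in S$ we have $c_i'\le\varphi(c_i)$, so $f(c_i)-f(c_i')\le g(c_i)$. Using the index $j$ in (14) to bound $G(x')$ gives (15).

Suppose that $j\notin S$. Then $k<n$, and (13) gives, for $i\in S$,
$$\varphi(c_i)-c_i'=\alpha(W-w_k)\ge\frac{\alpha(W-u)}k\ge\frac{\varphi(c_i')-c_i'}k.$$
Monotonicity and convexity of $f$ yield
$$f(\varphi(c_i))\le\Bigl(1-\frac1k\Bigr)f(c_i')+\frac1kf(\varphi(c_i'))=f(c_i')-\frac{g(c_i')}k.$$
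Hence $f(c_i)-f(c_i')\le g(c_i)-g(c_i')/k$. Let $a=\max_ic_i'$, and note that $a\ge c_j$. Summing over $S$, we obtain
$$\Delta\le\sum_{i\in S}g(c_i)-g(a)+f(a)-f(c_j).$$
Finally, $f(a)-g(a)=f(\varphi(a))\le f(\varphi(c_j))=f(c_j)-g(c_j)$. This proves (15).

Now suppose that $\Delta>0$. By (15), $S$ contains a reluctant agent $i$. Also $k\ge2$, since the estimate of a lone cooperator cannot rise. For each $l\in S$,
$$(v-c_l)^+=g(c_l)+\min\bigl((v-c_l)^+,\eta\bigr).$$
The last term equals $\eta$ for $l=i$ and is at least $\min(h,\eta)$ for any other member. Using (15) and $h=g(c_j)+\min(h,\eta)$, we find
$$\sum_{l\in S}(d_l-c_l)^+\ge d_i-v+\sum_{l\in S}(v-c_l)^+\ge d_i-v+h+\eta+\Delta.$$
So $S$ is the set of cooperators with probability at most $\omega(x)e^{-(\eta+\Delta)/T}$. Summing over $S$ proves the lemma. ■

**Lemma 6:** For small $T$,
$$Y:=\mathrm E_\pi\bigl[\omega e^{G/T}\bigr]\le\pi(B)\,e^{-(v-u-O(\eta))/T}.$$

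*Proof:* Take a stationary chain indexed by all integers. Almost surely it has visited $B$ before time 0. For any function $H\ge0$, shifting time and using the Markov property gives

$$\sum_{s\ge0}\mathrm E\bigl[H(X_{-s-1},X_{-s})\,\omega(X_0);\ X_{-s},\dots,X_0\notin B\bigr]\le\Gamma\,\mathrm EH(X_0,X_1).\tag{16}$$

On $B$, both $\omega$ and the probability of leaving $B$ are at most $(n+1)e^{-(v-u-\eta)/T}$. Taking $H$ to be the indicator of a step out of $B$, we obtain
$$\mathrm E_\pi\omega\le(1+\Gamma)(n+1)\,\pi(B)\,e^{-(v-u-\eta)/T}.$$

On $B$ we also have $G\le n\eta/\alpha$. If $G(X_0)>n\eta/\alpha$, then $G$ has increased at some step since the last visit to $B$. Let the last increase be the step into $X_{-s}$. Then $G(X_{-s})\ge\dots\ge G(X_0)$, so none of these states is in $B$. Apply (16) with $H(x,x')=e^{G(x')/T}\mathbf 1\{G(x')>G(x)\}$. Together with Lemma 5 this gives
$$Y\le e^{n\eta/(\alpha T)}\,\mathrm E_\pi\omega+2^n\Gamma e^{-\eta/T}\,Y.$$
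By Lemma 4, the coefficient of $Y$ on the right is at most $1/2$ for small $T$. As $Y$ is finite, the bound follows. ■

Define $\Phi_0(W)=0$ and

$$\Phi_k(W)=r_k-v-(v-u)-(k-1)F(W)\qquad(1\le k\le n).\tag{17}$$

This definition makes sense for any argument greater than $v$.

**Lemma 7:** If $w_k>v$ and $\eta$ is small enough, then $\pi(B)\le e^{-(\Phi_k(w_k)-O(\eta))/T}$ for small $T$.

*Proof:* Let $a_j=w_k-(1-\alpha)^j(w_k-u)$, and let $\ell\ge1$ be the first index with $a_\ell\ge v$. Put $\lambda_j=v-a_j$ for $j<\ell$ and $\lambda_\ell=w_k-v$. Call agents $1,\dots,k$ members and the rest outsiders. Define sets of states as follows.

- In $A_j$, for $j<\ell$, members have $a_j\le c_i\le a_j+\eta$, outsiders have $c_i\le u+\eta$, and everyone has $d_i\le v+\eta$.
- In $A_\ell$, members have $c_i\ge w_k-\eta$ and $d_i\le v+\eta$, and outsiders have $c_i\le u+\eta$ and $d_i\ge w_k$.

These sets are disjoint for small $\eta$. Full defection preserves $A_j$ for $j<\ell$, and cooperation by exactly the members preserves $A_\ell$. For every $j\le\ell$, the chain thus leaves $A_j$ with probability at most $ne^{-(\lambda_j-2\eta)/T}$ per period.

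From $A_j$ with $j<\ell$, exactly the members cooperate with probability at least $2^{-n}e^{-k(\lambda_j+\eta)/T}$. If $j+1<\ell$, then $m(\eta)$ periods of greedy full defection lead on to $A_{j+1}$. If $j+1=\ell$, the members now have $c_i\ge v$, and the same profile is repeated with probability at least $2^{-n}e^{-k\eta/T}$. It is greedy from then on, provided that $\eta<\alpha(w_k-v)$, and it leads to $A_\ell$ in a bounded number of periods.

In both cases there is an $s$, independent of $T$, such that $\Pr_x(X_s\in A_{j+1})\ge e^{-(k\lambda_j+O(\eta))/T}$ for $x\in A_j$. By stationarity,
$$\begin{aligned}\pi(A_j)e^{-(k\lambda_j+O(\eta))/T}&\le\Pr\nolimits_\pi(X_0\notin A_{j+1},X_s\in A_{j+1})\\&=\Pr\nolimits_\pi(X_0\in A_{j+1},X_s\notin A_{j+1})\le sn\,\pi(A_{j+1})e^{-(\lambda_{j+1}-2\eta)/T}.\end{aligned}$$
Chain these inequalities, using $\pi(A_\ell)\le1$ and $\sum_{j<\ell}(\lambda_{j+1}-k\lambda_j)=\Phi_k(w_k)$. This gives the stated bound for $\pi(A_0)$. Finally, $m(\eta)$ periods of greedy full defection lead from $B$ to $A_0$, so $\pi(B)\le2^{nm(\eta)}\pi(A_0)$. ■

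**Lemma 8:** Let $W$ satisfy (13), and let $\mathcal K$ be the set of maximizers of $\Phi_k(W)$ over $0\le k\le n$. Suppose that $0\in\mathcal K$, or that $F(w_k)=F(W)$ for some nonzero $k\in\mathcal K$. Then the number of cooperators converges to $\mathcal K$.

*Proof:* Let $\Phi^*\ge0$ be the maximum. By (17), every nonzero $k\in\mathcal K$ has $w_k>v$. We have $\pi(B)\le e^{-(\Phi^*-O(\eta))/T}$, trivially if $0\in\mathcal K$ and by Lemma 7 otherwise. Lemma 6 then gives
$$T\log Y\le-\Phi^*-(v-u)+O(\eta).$$

Let $L$ be the number of agents that are not reluctant. If $L\ge1$, then $h\le\eta$ and $G\ge(L-1)f(u)$. If $L=0$, then $h\le v-u$ and $G\ge0$. Since $\omega\ge2\kappa$, in both cases
$$T\log\bigl(\omega e^{G/T}\bigr)\ge r_L-R-\Phi_L(W)-(v-u)-O(\eta).$$
Take expectations and apply Jensen's inequality. Stationarity and (8) give $\mathrm E_\pi R=\mathrm E_\pi r_{K_0}$, so

$$\mathrm E_\pi\bigl[(\Phi^*-\Phi_L(W))+(r_L-r_{K_0})\bigr]\le O(\eta).\tag{18}$$

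The integrand is bounded. The event $K_0>L$ requires a reluctant agent to cooperate, so it has probability at most $ne^{-\eta/T}$. When $K_0\le L$, both terms in (18) are nonnegative, and they vanish together only if $K_0=L\in\mathcal K$. They take finitely many values, none of which depends on $\eta$ or $T$. Hence $\limsup_{T\to0}\Pr_\pi(K_0\notin\mathcal K)\le O(\eta)$. Let $\eta\to0$ and apply Lemma 1. ■

*Proof of Theorem 1:* Take $W=w$. For $1\le k<n$, condition (6) and the inequality $k(n-k)\ge n-1$ give
$$w-w_k\ge\frac{n-k}{n-1}(w-u)\ge\frac{w-u}k.$$
So (13) holds. Put $A=(w-u)/(n-1)-F(w)$. If $w_k\le v$, then $\Phi_k(w)<0$. Otherwise (6) gives
$$\Phi_k(w)\le(k-1)A-2(v-u),$$
with equality for $k=n$. For $k<n$, the right side is negative if $A\le0$ and less than $\Phi_n(w)$ if $A>0$. Only $0$ and $n$ can therefore be maximizers. Inequality (7) says that $\Phi_n(w)>0$, and its reverse says that $\Phi_n(w)<0$. Lemma 8 applies in both cases. ■

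Without (6), the outcome can be a coalition that coexists with free riders. The next theorem gives its size.

**Theorem 2:** Let Assumptions 1–3 hold in any dilemma satisfying (1) and (2). Put $w_0=v$ and
$$\mathcal K=\operatorname*{argmax}_{0\le k\le n}\ \bigl(w_k-k(v-u)\bigr).$$
If $\alpha\ge1/3$, the number of cooperators converges to $\mathcal K$. More generally, this holds whenever $0\in\mathcal K$ or $\alpha\ge1/(1+\max\mathcal K)$.

*Proof:* Take $W$ so large that (13) holds and $F(W)=v-u$. This is possible because the condition for $k=1$ in (13) is an identity. Then $\Phi_k(W)=r_k-v-k(v-u)$. Replacing $r_k$ by $w_k$ only lowers values that are already negative, so the set of maximizers is $\mathcal K$.

If $0\in\mathcal K$, Lemma 8 applies. Otherwise let $k=\max\mathcal K$. Then $w_k-u>(k+1)(v-u)$, and in particular $k\ge2$. For $\alpha\ge1/(k+1)$, which includes every $\alpha\ge1/3$, we have $\alpha(w_k-u)\ge v-u$. Thus $F(w_k)=v-u=F(W)$, and Lemma 8 applies again. ■

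The constant $1/3$ cannot be lowered. Given $\alpha<1/3$, take $n=2$, $u=0$, $v=1$, and $w=3+\varepsilon$, so that $\mathcal K=\{2\}$. Since $F(w)\ge2-\alpha w$, Theorem 1 gives defection for small $\varepsilon>0$.

## IV. Examples and Comparison with Experiments

*Public goods.* Let each cooperator pay a net cost of 1 and give a benefit $b>1/(n-1)$ to every other agent. Then $w_k=(k-1)b-1$ and $z_k=kb$. Once $\alpha(n-1)b\ge1$, condition (7) becomes
$$b>\frac{n+1}{n-1}.$$
If $1<b<3$, two agents defect at every learning rate, whereas at any fixed learning rate all sufficiently large groups cooperate.

*Cournot oligopoly.* Let $n$ firms have zero costs, and let the price be 1 minus total output. A defector produces the Nash quantity $q=1/(n+1)$ and a cooperator produces $q-s$. Joint profit is largest at $s^*=(n-1)q/(2n)$. For $0<s<2s^*$, the payoffs $w_k=(q-s)(q+ks)$ and $z_k=q(q+ks)$ satisfy (1), (2), and (6), with
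$$v-u=s^2,\qquad w-v=(n-1)qs-ns^2.$$
For $\alpha\ge1/(n+1)$, Theorem 2 shows that all firms restrict output if $s<s^*$ and that none do if $s>s^*$. For every number of firms, the boundary is exactly the full cartel.

*Partial cooperation.* Fix $2\le k^*\le n$, and let
$$w_k=4\bigl(\min(k,k^*)-1\bigr)+\tfrac12(k-k^*)^+\quad(k\ge1),\qquad z_k=w_{k+1}+1.$$
Then $\mathcal K=\{k^*\}$ in Theorem 2, so every coalition size from 2 to $n$ occurs in some dilemma.

*Published experiments.* Table II compares the margin $\Phi_2(w)$ in (7) with the two-agent Boltzmann experiments of [2]. Those runs cool much faster than Assumption 3 allows, so the comparison is only illustrative. Every positive margin corresponds to at least 48 cooperative runs out of 50, and every negative margin to at most one.

TABLE II. The Margin $\Phi_2(w)$, with the Number of Cooperative Runs Reported in [2] in Parentheses

| $u,v,w$ | $\alpha=0.05$ | $\alpha=0.2$ | $\alpha=0.5$ | $\alpha=1$ |
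|---|---|---|---|---|
| 0, 1, 9 | 5.33 (48) | 6 (50) | 6 (50) | 6 (50) |
| 0, 2, 9 | −0.72 (1) | 2.8 (50) | 3 (49) | 3 (49) |
| 0, 2, 6 | −6.39 (0) | −0.8 (0) | 0 (9) | 0 (10) |
| 0, 3, 6 | −19.48 (0) | −5.71 (0) | −3 (0) | −3 (0) |

## V. Discussion

The outcome is decided by a comparison of two exponents. A coalition of $k$ agents persists for about $e^{(w_k-v)/T}$ periods. Forming it by simultaneous exploration has the exponent $(v-u)+(k-1)F(w_k)$. Under the hypotheses of either theorem, no other route, whether through subgroups, recruitment, or re-entry, improves on the best difference between these two exponents. At learning rate 1 the formation exponent is $k(v-u)$, so the factor 2 in the condition of [2] is the size of the coalition.

Some cases remain open. We do not determine the outcome when (7) holds with equality, or how probability is divided among tied maximizers in Theorem 2. Neither theorem covers a dilemma that violates (6) when $0\notin\mathcal K$ and $\alpha<1/(1+\max\mathcal K)$. In that range, exploration in small subgroups may be the cheaper route. Finally, Lemma 2 compares the estimates of different agents and relies on symmetric payoffs and a common learning rate. Heterogeneous groups would require a further argument.
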